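\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Assump}[Th]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Optimistic policy iteration beyond Monte Carlo]
{On Optimistic Policy Iteration with $\lambda>1$ for the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimistic policy iteration with $TD(\lambda)$ evaluation is known to converge for $0\leq\lambda\leq1$. When all policies are proper, however, the algorithm is defined for every $\lambda$, and we ask where convergence really stops. We prove that it holds for all problems of contraction modulus $\beta$ and all Robbins--Monro stepsizes if and only if $\lambda\leq\beta^{-1/2}$. More precisely, as long as the horizon $1/(1-\lambda\beta)$ of the trace lies strictly between one and two times the horizon $1/(1-\beta)$ of the problem, the exact stepsize condition is $\sum_t\gamma_t^p<\infty$, where $\lambda^p\beta=1$. Once the ratio of the horizons exceeds an absolute constant, the iterates can tend to infinity even though $TD(\lambda)$ converges for every fixed policy. Both results come from an exact description of the mean dynamics, valid also where greedy policies are tied.
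\end{abstract}

\maketitle

\section{Introduction}

Consider a stochastic shortest path problem with states $S=\{1,\dots,n\}$ and an absorbing, cost-free terminal state $0$. At state $i$ one chooses an action $u$ from a finite set $U(i)$, pays $g(i,u)$, and moves to $j$ with probability $p_{i,j}(u)$. A policy $\mu$ selects one action at each state. We write $g_\mu$ for its cost vector and $P_\mu$ for its transition matrix restricted to $S$, and we call $\mu$ proper if it reaches $0$ almost surely from every state.

\begin{Assump}\label{proper}
All policies are proper.
\end{Assump}

By \cite[Proposition 2.2]{BT96}, there are then a vector $\xi$ with positive components and a number $\beta\in(0,1)$ such that
\begin{equation}\label{modulus}
P_\mu\xi\leq\beta\xi,\qquad\forall\mu.
\end{equation}
Whenever \eqref{modulus} holds for some such $\xi$, we say that the problem \emph{has modulus $\beta$}. This in turn implies Assumption~\ref{proper}. We use the norm $\|J\|=\max_i|J(i)|/\xi(i)$. Inequalities, extrema, and upper and lower limits of vectors are componentwise. The operators
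$$
T_\mu J=g_\mu+P_\mu J,\qquad TJ=\min_\mu T_\mu J
$$
are monotone $\beta$-contractions. Their fixed points are the cost-to-go vector $J^\mu$ and the optimal cost-to-go vector $J^*$. A policy $\mu$ is greedy at $J$ if $T_\mu J=TJ$.

Synchronous optimistic policy iteration starts from an arbitrary vector $J_0$. Iteration $t$ picks a policy $\mu_t$ that is greedy at $J_t$, with ties broken in any way. Let $\FF_t$ be the history through this choice. From each state $i$, a new trajectory $i=i_0,i_1,\dots$ is simulated under $\mu_t$ until its termination time $\tau$, and
\begin{equation}\label{algorithm}
\begin{gathered}
J_{t+1}(i)=J_t(i)+\gamma_t\Delta_t(i),\qquad
\Delta_t(i)=\sum_{k=0}^{\tau-1}\lambda^kd_k,\\
d_k=g(i_k,\mu_t(i_k))+J_t(i_{k+1})-J_t(i_k),
\end{gathered}
\end{equation}
where $J_t(0)=0$. The stepsizes are always deterministic, with
$$
0<\gamma_t\leq1,\qquad\sum_t\gamma_t=\infty.
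$$
We call them Robbins--Monro stepsizes if also $\sum_t\gamma_t^2<\infty$.

For such stepsizes and $0\leq\lambda\leq1$, almost sure convergence to $J^*$ was proved by Tsitsiklis \cite{Ts02} for discounted problems and by Chen \cite{Ch18} under Assumption~\ref{proper}. The Monte Carlo method, $\lambda=1$, appears in \cite{Ch18} as an endpoint. But under Assumption~\ref{proper} the sum in \eqref{algorithm} is finite, so nothing in the algorithm requires $\lambda\leq1$. \emph{Is Monte Carlo really the end of the range of convergence, and if not, what is?}

For $\lambda>1$, the answer involves two numbers, the second defined when $\lambda\beta<1$:
\begin{equation}\label{pR}
p=\frac{\log(1/\beta)}{\log\lambda},\qquad R=\frac{1-\beta}{1-\lambda\beta}.
\end{equation}
The first is the tail exponent of the noise. The second compares the horizon of the trace with that of the problem. We prove the following.
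\begin{enumerate}
\item[(i)] If $R<2$, convergence holds on all problems of modulus $\beta$ if and only if $\sum_t\gamma_t^p<\infty$ (Theorem~\ref{conv}).
\item[(ii)] For Robbins--Monro stepsizes, the true endpoint is $\lambda=\beta^{-1/2}$, and it is included (Corollary~\ref{endpoint}).
\item[(iii)] If $R$ exceeds an absolute constant, greedy policy improvement can drive $J_t$ to infinity, with stepsizes for which the evaluation of every fixed policy converges (Theorem~\ref{div}).
\end{enumerate}
Thus the restriction $R<2$ in (i) is optimal up to a constant factor, uniformly in $\beta$. We do not determine the best constant. Statement (ii) does not depend on it.

The proofs in \cite{Ts02,Ch18} use that the target is a convex combination of multistep returns. For $1<\lambda<1/\beta$, the expected target under a policy $\mu$ is
$$
J^\mu-(\lambda-1)P_\mu(I-\lambda P_\mu)^{-1}(J-J^\mu),
$$
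which is order-reversing in $J$, so those comparison arguments do not apply. Later work on the algorithm, such as \cite{Liu21,OV26,Ch26}, concerns Monte Carlo evaluation. The closest results on nonconvex combinations of returns that we know of are those of Daley, Machado, and White \cite{DMW24}, for the evaluation of one policy in a discounted problem. Their contraction modulus, computed for the weights $\lambda^k$, is $R-1$, so the number $2$ is implicit there. It does not by itself settle the control problem, in which the update is discontinuous in $J$ and each policy has its own fixed point. For control, the norm estimate of Harutyunyan et al.\ \cite[Lemma 2]{HBSM16} requires $(2\lambda+1)\beta<1$, which leaves room for $\lambda>1$ only if $\beta<1/3$.

Our main tool, proved in Section~2, is that for every $\lambda\in(1,1/\beta)$ the iterates follow the well-posed equation
\begin{equation}\label{ode}
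\frac{d}{ds}\bigl(J-\lambda TJ\bigr)=TJ-J.
\end{equation}
In a region with a constant greedy policy this is a direct computation; for $\lambda=1$ it is recorded in \cite{Ch26}. Across ties, the residual argument of \cite{Ts02} gives only an inequality. We show that this inequality has no slack in the limit, however often the policy changes. The rescaling used to avoid a boundedness assumption is due to Borkar and Meyn \cite{BM00}. Sections~3 and~4 deduce convergence and divergence from \eqref{ode}, and the noise estimates are collected in the appendix.

\section{Mean dynamics of $TD(\lambda)$-based optimistic policy iteration}

In this section $1<\lambda<1/\beta$, so that $p>1$. Put
$$
\kappa=\lambda\beta,\qquad Q_\mu=(I-\lambda P_\mu)^{-1}=\sum_{k\geq0}\lambda^kP_\mu^k.
$$
The matrix $Q_\mu$ is nonnegative, and $\|Q_\mu\|\leq1/(1-\kappa)$. By Lemma~\ref{noise}, the update can be written as
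\begin{equation}\label{update}
J_{t+1}=J_t+\gamma_t\bigl(Q_{\mu_t}(TJ_t-J_t)+\omega_t\bigr),
\end{equation}
where
\begin{equation}\label{tail}
E[\omega_t\mid\FF_t]=0,\qquad
P\bigl(\|\omega_t\|>y(1+\|J_t\|)\mid\FF_t\bigr)\leq Cy^{-p},\quad\forall y>0.
\end{equation}

Let $DJ=J-\lambda TJ$. Since $\lambda T$ is a $\kappa$-contraction, $D$ is a bijection of $\RR^n$ whose inverse has Lipschitz constant at most $1/(1-\kappa)$. In the variable $y=DJ$, equation \eqref{ode} reads $y'=TD^{-1}y-D^{-1}y$, and its right-hand side is globally Lipschitz. Hence \eqref{ode} defines a flow $\Phi_s$ on $\RR^n$ with locally Lipschitz trajectories.

For $c\in[0,1]$, let $T^{(c)}$, $D^{(c)}$, and $\Phi^{(c)}$ be the same objects for the costs $cg$. The maps $T^{(c)}$, $D^{(c)}$, and $(D^{(c)})^{-1}$ are jointly Lipschitz in $c$ and their argument. Gronwall's inequality therefore gives
\begin{equation}\label{flowlip}
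\|\Phi^{(c)}_s(J)-\Phi^{(\bar c)}_s(\bar J)\|\leq C_L\bigl(|c-\bar c|+\|J-\bar J\|\bigr),\qquad0\leq s\leq L.
\end{equation}
For $M\geq1$ we have $T^{(1/M)}(J/M)=(TJ)/M$, with the same greedy policies, and so
\begin{equation}\label{scaling}
\Phi^{(1/M)}_s(J/M)=\Phi_s(J)/M.
\end{equation}

Write $s_t=\sum_{l<t}\gamma_l$. Given $L>0$, divide the iterations into blocks by setting
$$
t_0=0,\qquad t_{k+1}=\min\{t:s_t-s_{t_k}\geq L\}.
$$

\begin{Th}\label{track}
Fix $L,\epsilon>0$, and let $B_k$ be the event that
$$
\bigl\|J_t-\Phi_{\min\{s_t-s_{t_k},L\}}(J_{t_k})\bigr\|>\epsilon\,(1+\|J_{t_k}\|)
$$
for some $t$ with $t_k\leq t\leq t_{k+1}$. Then
$$
\sum_kP(B_k)\leq C\sum_t\gamma_t^p,
$$
where $C$ does not depend on the stepsizes, on $J_0$, or on the tie-breaking.
\end{Th}

The proof rests on two deterministic lemmas. The first turns two inequalities into the equation \eqref{ode}.

\begin{Lemma}\label{noslack}
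Let $x:[0,L]\to\RR^n$ be Lipschitz, and put
$$
r(s)=Tx(s)-x(s),\qquad V(s)=\max\{Q_\mu r(s):\mu\text{ is greedy at }x(s)\}.
$$
Suppose that, whenever $0\leq a\leq b\leq L$,
\begin{align}
Dx(b)-Dx(a)&\geq\int_a^br(s)\,ds,\label{lower}\\
x(b)-x(a)&\leq\int_a^bV(s)\,ds.\label{upper}
\end{align}
Then $x(s)=\Phi_s(x(0))$ on $[0,L]$.
\end{Lemma}

\begin{proof}
Fix $a<L$, and define
$$
v_h=\frac{x(a+h)-x(a)}h,\qquad Av=\min\{\lambda P_\mu v:\mu\text{ is greedy at }x(a)\}.
$$
The map $A$ is a monotone $\kappa$-contraction. Let $h>0$ be small, and let $\mu$ be greedy at $x(a+h)$. There are finitely many policies, so $\mu$ is also greedy at $x(a)$, and
\begin{equation}\label{local}
\lambda\,\frac{Tx(a+h)-Tx(a)}h=\lambda P_\mu v_h=Av_h.
\end{equation}
As $r$ is Lipschitz, \eqref{lower} and \eqref{local} give
\begin{equation}\label{vlower}
(I-\lambda P_\mu)v_h=v_h-Av_h\geq r(a)+O(h).
\end{equation}
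Multiplying by the nonnegative matrix $Q_\mu$, we get $Q_\mu r(a+h)\leq v_h+O(h)$. Now substitute this bound into the identity $Q_\mu=I+\lambda P_\mu Q_\mu$ and use \eqref{local} again. The resulting bound does not depend on $\mu$, so
\begin{equation}\label{vupper}
V(a+h)\leq r(a)+Av_h+O(h).
\end{equation}

Let $\underline v$ and $\overline v$ be the lower and upper limits of $v_h$ as $h\downarrow0$. They are finite because $x$ is Lipschitz. Since $A$ is monotone and continuous, \eqref{vlower} yields $\underline v\geq r(a)+A\underline v$. Likewise, \eqref{upper} and \eqref{vupper} yield
$$
\overline v\leq\limsup_{h\downarrow0}V(a+h)\leq r(a)+A\overline v.
$$
Therefore
$$
0\leq\overline v-\underline v\leq A\overline v-A\underline v\leq\kappa\|\overline v-\underline v\|\,\xi.
$$
It follows that $v_h$ converges to a vector $v$ with $v-Av=r(a)$. By \eqref{local}, the Lipschitz function $Dx$ has right derivative $r(a)$ at every $a<L$. Hence $x$ solves \eqref{ode}.
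\end{proof}

\begin{Lemma}\label{euler}
For every $L>0$ there is $B>1$, and for every $\epsilon>0$ there is then $\eta\in(0,1]$, with the following property. Let $c\in[0,1]$ and $\|x_0\|\leq1$. Let $N$ be the first index with $s_N\geq L$, and suppose that, for $t<N$,
$$
x_{t+1}=x_t+\gamma_t\bigl(Q_{\mu_t}(T^{(c)}x_t-x_t)+w_t\bigr),
$$
where $\mu_t$ is greedy at $x_t$ for the costs $cg$.
\begin{enumerate}
\item[(a)] If $t\leq N$ and $\|\sum_{l<j}\gamma_lw_l\|\leq1$ for all $j\leq t$, then $\|x_t\|\leq B$.
\item[(b)] If $\gamma_t\leq\eta$ for all $t<N$, and
\begin{equation}\label{smallsums}
\Bigl\|\sum_{l<t}\gamma_lw_l\Bigr\|\leq\eta,\qquad
\Bigl\|\sum_{l<t}\gamma_lP_{\mu_l}w_l\Bigr\|\leq\eta,\qquad\forall t\leq N,
\end{equation}
then $\|x_t-\Phi^{(c)}_{\min\{s_t,L\}}(x_0)\|\leq\epsilon$ for all $t\leq N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The drift $Q_{\mu_t}(T^{(c)}x_t-x_t)$ has norm at most $C_0(1+\|x_t\|)$, uniformly in $c$. Under the hypothesis of (a),
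$$
1+\|x_j\|\leq3+C_0\sum_{l<j}\gamma_l(1+\|x_l\|),\qquad j\leq t.
$$
The discrete Gronwall inequality proves (a) with $B=3e^{C_0(L+1)}$.

If (b) fails for some $\epsilon$, there is a sequence of counterexamples with $\eta\to0$. In each, let $\hat V(s)$ be the step function equal to the drift at step $t$ on $[s_t,s_{t+1})$. These functions are uniformly bounded by (a), and
$$
x_t=x_0+\int_0^{\min\{s_t,L\}}\hat V(s)\,ds+O(\eta),\qquad t\leq N.
$$
By the Arzel\`a--Ascoli theorem, along a subsequence we have $c\to c_*$ and
\begin{equation}\label{uniform}
\max_{t\leq N}\|x_t-x(\min\{s_t,L\})\|\to0
\end{equation}
for some Lipschitz function $x$. We check the hypotheses of Lemma~\ref{noslack} for the costs $c_*g$.

Greediness implies $T^{(c)}x_{t+1}-T^{(c)}x_t\leq P_{\mu_t}(x_{t+1}-x_t)$. Consequently,
$$
D^{(c)}x_{t+1}-D^{(c)}x_t\geq\gamma_t(T^{(c)}x_t-x_t)+\gamma_t(I-\lambda P_{\mu_t})w_t.
$$
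Summing and passing to the limit with \eqref{smallsums} gives \eqref{lower}. Next, fix $s<L$. A policy used at time $s$ in infinitely many members of the subsequence is greedy at $x(s)$. Thus $\limsup\hat V(s)\leq V(s)$, and the reverse Fatou lemma gives \eqref{upper}.

Hence $x(s)=\Phi^{(c_*)}_s(x(0))$. By \eqref{flowlip} and \eqref{uniform}, the conclusion of (b) holds for all late members of the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{track}]
Take $B$ and $\eta$ from Lemma~\ref{euler}. Fix $k$, and let $\Gamma_k$ be the sum of $\gamma_t^p$ over $t_k\leq t<t_{k+1}$. It suffices to show that $P(B_k)\leq C\Gamma_k$. If some stepsize in the block exceeds $\eta$, then $P(B_k)\leq1\leq\eta^{-p}\Gamma_k$, so we assume that none does.

Put $M=1+\|J_{t_k}\|$. On the block, $x_t=J_t/M$ satisfies the recursion of Lemma~\ref{euler} with $c=1/M$ and $w_t=\omega_t/M$. Define
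$$
\zeta_t=w_t\mathbf 1_{\{\|x_t\|\leq B\}}.
$$
By \eqref{tail}, both $\zeta_t$ and $P_{\mu_t}\zeta_t$ are martingale differences whose norms have conditional tails at most $C(1+B)^py^{-p}$. Apply Lemma~\ref{maximal} to each of their coordinates. Outside an event of probability at most $C\Gamma_k$, the bounds \eqref{smallsums} hold on the block with $\zeta$ in place of $w$. When they do, induction and Lemma~\ref{euler}(a) show that $\|x_t\|\leq B$ and $\zeta_t=w_t$ throughout the block. Lemma~\ref{euler}(b) and \eqref{scaling} then exclude $B_k$.
\end{proof}

\section{Convergence of optimistic policy iteration for $\lambda>1$}

We now find the stepsizes for which the algorithm converges. For $\lambda>1$, the condition $(2\lambda-1)\beta<1$ says exactly that $\lambda\beta<1$ and $R<2$.

\begin{Th}\label{conv}
Let $0<\beta<1$ and $\lambda>1$, and define $p$ by \eqref{pR}.
\begin{enumerate}
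\item[(a)] Suppose that $\sum_t\gamma_t^p<\infty$ and that the problem has modulus $\beta$. If $(2\lambda-1)\beta<1$, or if there is only one policy, then $J_t\to J^*$ almost surely.
\item[(b)] There is a problem of modulus $\beta$, with two states and one policy, for which $P(J_t\to J^*)=0$ whenever $\sum_t\gamma_t^p=\infty$.
\end{enumerate}
Both statements hold for every $J_0$.
\end{Th}

\begin{Cor}\label{endpoint}
Let $0<\beta<1$ and $\lambda\geq0$. The iteration \eqref{algorithm} converges almost surely to $J^*$ for all problems of modulus $\beta$ and all Robbins--Monro stepsizes if and only if
$$
\lambda\leq\beta^{-1/2}.
$$
\end{Cor}

We first prove that the flow is stable, and then bound the noise from below in an example.

\begin{Lemma}\label{stable}
Let $1<\lambda<1/\beta$. If $R<2$, or if there is only one policy, then there are $C,\sigma>0$ such that
$$
\|\Phi_s(J)-J^*\|\leq Ce^{-\sigma s}\|J-J^*\|,\qquad\forall J,\ \forall s\geq0.
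$$
\end{Lemma}

\begin{proof}
Along a solution of \eqref{ode}, put $y=DJ-DJ^*$. Since $TJ-J=-DJ-(\lambda-1)TJ$,
$$
y'=-y-(\lambda-1)(TJ-TJ^*).
$$
The norm of the last term is at most
$$
(\lambda-1)\beta\|J-J^*\|\leq\frac{(\lambda-1)\beta}{1-\lambda\beta}\|y\|=(R-1)\|y\|.
$$
Gronwall's inequality, applied to $e^s\|y(s)\|$, gives $\|y(s)\|\leq e^{-(2-R)s}\|y(0)\|$. As $D$ and $D^{-1}$ are Lipschitz, this settles the case $R<2$.

With a single policy $\mu$, equation \eqref{ode} is the linear equation $J'=-Q_\mu(I-P_\mu)(J-J^*)$. Each eigenvalue of $Q_\mu(I-P_\mu)$ has the form
$$
\frac{1-z}{1-\lambda z}=\frac1\lambda+\frac{1-1/\lambda}{1-\lambda z},\qquad|z|\leq\beta.
$$
Its real part is positive because $|\lambda z|<1$, and the claim follows.
\end{proof}

\begin{Lemma}\label{jumps}
Consider the problem with two states and one policy given by $p_{i,j}=\beta/2$ for $i,j\in\{1,2\}$ and $g=(1,-1)$. It has modulus $\beta$ with $\xi=(1,1)$, and $J^*=g$. If $\lambda>1$, then on the event $\{(\lambda-1)\|J_t-J^*\|\leq1/2\}$,
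$$
P\bigl(|J_{t+1}(1)-J_t(1)|\geq1/2\mid\FF_t\bigr)\geq\tfrac12\beta^2\gamma_t^p.
$$
\end{Lemma}

\begin{proof}
We have $J^*=g$ because $P_\mu g=0$. For the trajectory from state $1$, $P(\tau>k)=\beta^k$. Given $\tau$, the states $i_1,\dots,i_{\tau-1}$ are independent and uniform on $\{1,2\}$. Condition on $\FF_t$, on a value $\tau\geq2$, and on $i_1,\dots,i_{\tau-2}$. The part of $\Delta_t(1)$ that depends on $j=i_{\tau-1}$ is
$$
\lambda^{\tau-2}J_t(j)+\lambda^{\tau-1}\bigl(g(j)-J_t(j)\bigr)
=\lambda^{\tau-2}\bigl(g(j)-(\lambda-1)(J_t(j)-J^*(j))\bigr).
$$
Its two values differ by at least $\lambda^{\tau-2}$. Thus $|\Delta_t(1)|\geq\lambda^{\tau-2}/2$ with conditional probability at least $1/2$. With $k=\lceil\log_\lambda(1/\gamma_t)\rceil$, the probability in the statement is therefore at least
$$
\tfrac12P(\tau\geq k+2)=\tfrac12\beta^{k+1}\geq\tfrac12\beta^2\gamma_t^p.
$$
\end{proof}

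\begin{proof}[Proof of Theorem~\ref{conv}]
(a) The stepsize conditions force $p>1$, that is, $\lambda\beta<1$. Choose $L$ so that $Ce^{-\sigma L}\leq1/2$ in Lemma~\ref{stable}, and put $a_k=\|J_{t_k}-J^*\|$. Fix $\epsilon\leq1/4$. By Theorem~\ref{track} and the Borel--Cantelli lemma, almost surely, for all large $k$,
\begin{align*}
a_{k+1}&\leq\tfrac12a_k+\epsilon(1+\|J^*\|+a_k),\\
\max_{t_k\leq t\leq t_{k+1}}\|J_t-J^*\|&\leq Ca_k+\epsilon(1+\|J^*\|+a_k).
\end{align*}
The first inequality gives $\limsup_ka_k\leq4\epsilon(1+\|J^*\|)$. The second then gives
$$
\limsup_{t\to\infty}\|J_t-J^*\|\leq(4C+2)\epsilon(1+\|J^*\|).
$$
Let $\epsilon\to0$ along a sequence.

(b) Take the problem of Lemma~\ref{jumps}. On the event $\{J_t\to J^*\}$, the conditional probabilities in that lemma have infinite sum. By L\'evy's conditional Borel--Cantelli lemma, almost surely on this event, $|J_{t+1}(1)-J_t(1)|\geq1/2$ infinitely often. The event therefore has probability zero.
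\end{proof}

\begin{proof}[Proof of Corollary~\ref{endpoint}]
Convergence for $0\leq\lambda\leq1$ is \cite[Theorem 3.1]{Ch18}, whose proof uses the tie-breaking rule only to make $\mu_t$ measurable with respect to $\FF_t$. If $1<\lambda\leq\beta^{-1/2}$, then $p\geq2$ and
$$
(2\lambda-1)\beta<\lambda^2\beta\leq1,
$$
so Theorem~\ref{conv}(a) applies. If $\lambda>\beta^{-1/2}$, then $p<2$. The Robbins--Monro stepsizes $\gamma_t=(t+1)^{-1/\max\{p,1\}}$ satisfy $\sum_t\gamma_t^p=\infty$, and Theorem~\ref{conv}(b) applies.
\end{proof}

\begin{Rem}
The proof of Theorem~\ref{conv}(a) uses the simulation only through \eqref{update} and \eqref{tail}. In a problem with discount factor $\alpha$, the increment is $\sum_{k\geq0}(\alpha\lambda)^kd_k$, where $d_k$ is the discounted temporal difference. For $\alpha\lambda<1$ it is bounded by $C(1+\|J_t\|)$. Thus \eqref{update} holds with $\alpha P_\mu$ in place of $P_\mu$, and \eqref{tail} holds with exponent $2$. The discounted algorithm therefore converges for all Robbins--Monro stepsizes when its trace decay rate satisfies $\alpha<\alpha\lambda<(1+\alpha)/2$. In particular, the trace may decay more slowly than the discount.
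\end{Rem}

\section{Divergence caused by policy improvement}

By Theorem~\ref{conv}(a), the evaluation of a fixed policy needs no restriction on $R$. We show that optimistic policy iteration does need one.

\begin{Th}\label{div}
There are absolute constants $R_0$ and $n_0$ with the following property. Let $0<\beta<1$, $1<\lambda<1/\beta$, and $R\geq R_0$. Then there are action sets and transition probabilities on $n_0$ states, of modulus $\beta$, such that for every choice of costs there exist a nonempty open set $\mathcal O$ and a constant $C$ with
$$
P(\|J_t\|\to\infty)\geq1-C\sum_t\gamma_t^p
$$
for all $J_0\in\mathcal O$ and all stepsizes.
\end{Th}

For $\gamma_t=1/(t+m)$ with $m$ large, this probability is arbitrarily close to one, while $TD(\lambda)$ with the same stepsizes converges almost surely for each fixed policy. Since $R\to\infty$ as $\beta\uparrow1/\lambda$, such problems exist for every $\lambda>1$. The proof also covers \eqref{update} with $\omega_t=0$, so the divergence is not an effect of the heavy tails.

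We shall construct a cost-free problem whose Bellman operator $W$ makes the equation
\begin{equation}\label{model}
(x-Wx)'=-x
\end{equation}
unstable. In \eqref{model}, each state acts as a high-pass filter applied to a minimum of averages of other states. We first assemble such filters into an amplifier, and then use the amplifier to drive a lightly damped oscillator. Below, $\ii=\sqrt{-1}$.

Call a function a \emph{gate} if it is a minimum of finitely many convex combinations of its arguments. Gates are positively homogeneous and $1$-Lipschitz in the maximum norm. A \emph{network} consists of phases $\phi_1,\dots,\phi_d$, gates $G_1,\dots,G_N$, and rates $b_1,\dots,b_N>0$. Given input signals $o=(o_1(s),\dots,o_d(s))$, its nodes evolve by
\begin{equation}\label{network}
x_k=G_k(o,x_1,\dots,x_{k-1})-w_k,\qquad w_k'=b_kx_k,\qquad1\leq k\leq N.
\end{equation}
For the inputs $o_l(s)=\cos(s+\phi_l)$, solving node by node gives a unique $2\pi$-periodic solution $(x^\circ,w^\circ)$. It satisfies
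$$
x_k^\circ=H_{b_k}G_k(o,x_1^\circ,\dots,x_{k-1}^\circ),
$$
where $H_b$ multiplies the Fourier coefficient of $e^{\ii js}$ by $\ii j/(\ii j+b)$. We call $f^\circ=x_N^\circ$ the \emph{response} of the network.

\begin{Lemma}\label{amplifier}
There is a network whose response satisfies
\begin{equation}\label{gain}
\frac1{2\pi}\int_0^{2\pi}f^\circ(s)\cos s\,ds\geq32.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\CC$ be the closure of the set of all responses in $L^2(\RR/2\pi\mathbb Z)$. Its elements have mean zero, and it is invariant under time shifts, since all phases can be shifted together. Placing networks side by side and appending one node shows, by continuity, that $\CC$ is closed under the operations
\begin{equation}\label{operation}
(f_1,\dots,f_m)\mapsto H_bG(f_1,\dots,f_m),\qquad G\text{ a gate},\quad b>0.
\end{equation}
We record three consequences. The limits in them hold in $L^2$, by dominated convergence for the Fourier coefficients.
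\begin{enumerate}
\item[(1)] As $b\to0$, $H_bf$ tends to $f$ minus its mean. Hence $\CC$ contains every $\cos(s+\phi)$ and is convex, and if $f_1,f_2\in\CC$, then $\min\{f_1,f_2\}$ minus its mean lies in $\CC$.
\item[(2)] For $a\geq0$, let $U_a$ multiply the coefficient of $e^{\ii js}$, $j\neq0$, by $e^{\ii a/j}$. For $a>0$ and $f\in\CC$ we have $(H_{a/m})^mf\to U_af$. Hence $U_a\CC\subset\CC$.
\item[(3)] The averages $\frac1m\sum_{l<m}U_{2\pi l}f$ tend to the projection of $f$ onto the span of $\cos s$ and $\sin s$. Hence this projection preserves $\CC$.
\end{enumerate}

Let $\epsilon>0$ be small. Applying (1) to $\cos(s\pm\epsilon)$, we find in $\CC$ the function
$$
\cos\epsilon\cos s-\sin\epsilon\Bigl(|\sin s|-\frac2\pi\Bigr)
=\cos\epsilon\cos s+\frac{4\sin\epsilon}\pi\sum_{j\geq1}\frac{\cos2js}{4j^2-1}.
$$
Apply $U_{\pi/3}$ and then replace $s$ by $s-\pi/3$. This shows that $\CC$ contains
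$$
f_\epsilon(s)=\cos\epsilon\cos s+h(s)\sin\epsilon,
$$
where
$$
h(s)=\frac4\pi\sum_{j\geq1}\frac{\cos(2js-\alpha_j)}{4j^2-1},\qquad
\alpha_j=\frac\pi3\Bigl(2j-\frac1{2j}\Bigr).
$$
The function $h$ is continuous and $\pi$-periodic. Since $\alpha_1=\pi/2$, and $\sum_{j\geq1}j/(4j^2-1)^2$ telescopes to $1/8$,
\begin{equation}\label{positive}
\int_0^\pi h(s)\cos s\,ds=\frac{16}\pi\sum_{j\geq1}\frac{j\sin\alpha_j}{(4j^2-1)^2}
\geq\frac{16}\pi\Bigl(\frac19-\frac1{72}\Bigr)>0.
\end{equation}

For fixed $M>0$ we have, uniformly in $s$,
\begin{equation}\label{secondmin}
\min\{f_\epsilon(s),\cos(s-M\epsilon)\}=\cos s+\epsilon\min\{h(s),M\sin s\}+O(\epsilon^2).
\end{equation}
On $[0,\pi]$, the function
$$
h_M(s)=\min\{h(s),M\sin s\}-\min\{h(s),-M\sin s\}-M\sin s
$$
is $h(s)$ truncated to the interval $[-M\sin s,M\sin s]$. The $\pi$-periodicity of $h$ and the identity $\int_0^\pi\sin s\cos s\,ds=0$ give
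$$
\int_0^{2\pi}\min\{h(s),M\sin s\}\cos s\,ds=\int_0^\pi h_M(s)\cos s\,ds.
$$
By \eqref{positive} and dominated convergence, this is positive for large $M$. Fix such an $M$ and then take $\epsilon$ small. The coefficient of $\cos s$ in the Fourier series of \eqref{secondmin} now exceeds $1$. By (1), (3), and shift invariance, there is $\Lambda>1$ such that $\Lambda\cos(s+\phi)\in\CC$ for every $\phi$.

Every response arises from the functions $\cos(s+\phi)$ by finitely many operations \eqref{operation}, and these operations are positively homogeneous. Hence $\Lambda\CC\subset\CC$, and $\Lambda^m\cos s\in\CC$ for all $m$. A response close enough to $\Lambda^m\cos s$, with $\Lambda^m>64$, satisfies \eqref{gain}.
\end{proof}

In the next lemma, a cone is a set invariant under multiplication by nonnegative scalars. It need not be convex.

\begin{Lemma}\label{cone}
There is a cost-free problem, with Bellman operator $W$ and with all row sums of its transition matrices at most some $\kappa_0<1$, that has the following property. There exist a closed cone $K\neq\{0\}$, a seminorm $\nu$ that is positive on $K\setminus\{0\}$, and $L_0>0$ such that every solution of \eqref{model} with $x(0)\in K\setminus\{0\}$ satisfies
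$$
x(L_0)\in\operatorname{int}K,\qquad\nu(x(L_0))\geq4\nu(x(0)).
$$
\end{Lemma}

\begin{proof}
\emph{Construction.} Fix the network of Lemma~\ref{amplifier}, and write $f=x_N$. For a large integer $\ell$, put
$$
\theta_j=\frac{2\pi j}\ell,\qquad a=\frac1{\sin(2\pi/\ell)},\qquad\delta=\tan\frac\pi\ell.
$$
Add a ring of variables $v_j$, $j\in\mathbb Z/\ell\mathbb Z$, coupled to \eqref{network} by
\begin{equation}\label{ring}
\begin{gathered}
\frac d{ds}\Bigl[a(v_j-v_{j-1})+\delta\Bigl(v_j-\frac{1+\cos\theta_j}4f\Bigr)\Bigr]=-v_j,\\
o_l=\frac1\ell\sum_j\bigl(1+\cos(\theta_j-\phi_l)\bigr)v_j.
\end{gathered}
\end{equation}
Let $x$ collect $x_1,\dots,x_N$ and the $v_j$. Each coordinate obeys an equation
$$
c_i\bigl(x_i-\widetilde G_i(x)\bigr)'=-x_i.
$$
At network node $k$, we have $c_i=1/b_k$, and $\widetilde G_i$ is a gate in the ring variables and the earlier nodes. On the ring, $c_i=a+\delta$, and $\widetilde G_i$ is linear, with nonnegative coefficients of sum less than $1$. With $\bar c=\max_ic_i$, define
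$$
(Wx)(i)=(1-c_i/\bar c)x_i+(c_i/\bar c)\widetilde G_i(x).
$$
Our system is then $\bar c\,(x-Wx)'=-x$, which is \eqref{model} in another unit of time.

The map $W$ is the Bellman operator of a cost-free problem with one action for each linear form in $\widetilde G_i$. Under any policy, every network node leads to the ring, and every ring state terminates with positive probability. So all policies are proper, and \eqref{modulus} holds with some weights $\xi$ and some modulus $\kappa_0<1$. Replacing $x_i$ by $x_i/\xi(i)$ preserves the form of \eqref{model} and makes all row sums at most $\kappa_0$. It thus suffices to find $K$, $\nu$, and $L_0$ for the system \eqref{network}, \eqref{ring} in its original units. Its solutions are locally Lipschitz, and derivatives below are taken almost everywhere.

Put $z_m=\frac1\ell\sum_jv_je^{-\ii m\theta_j}$ and $z=z_1$. Since $a(1-e^{-\ii\theta_1})=\delta+\ii$, we obtain from \eqref{ring}
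\begin{equation}\label{modes}
(2\delta+\ii)z'=-z+\frac\delta8f',\qquad
z_0'=-\frac{z_0}\delta+\frac{f'}4,\qquad
o_l=z_0+\re(ze^{\ii\phi_l}).
\end{equation}
For $m\not\equiv0,\pm1\pmod\ell$, we have $\bigl(a(1-e^{-\ii\theta_m})+\delta\bigr)z_m'=-z_m$. The coefficient has positive real part, so these $|z_m|$ are nonincreasing.

Extend the periodic solution of the network by homogeneity:
$$
x_k^*(z)=|z|x_k^\circ(\arg z),\qquad w_k^*(z)=|z|w_k^\circ(\arg z),\qquad
\tilde w_k=w_k-w_k^*(z).
$$
Here $w_k$ is regarded as a continuous, positively homogeneous function of $x$ through \eqref{network}. Let $\eta=\delta^{1/3}$ and $\nu(x)=|z|$, and define $K$ by
\begin{equation}\label{defK}
|z_0|\leq\eta^2|z|,\qquad|\tilde w_k|\leq4^k\eta|z|\quad(k\leq N),\qquad
|z_m|\leq|z|\quad(m\not\equiv0,\pm1).
\end{equation}
This is a closed cone. The pair $(v,w)$ can be prescribed freely and determines $x$. Hence $K\neq\{0\}$, and the only point of $K$ with $z=0$ is $x=0$.

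\emph{Invariance.} In the rest of the proof, $C$ and the constants in $O(\cdot)$ depend on the network but not on $\ell$. Start in $K\setminus\{0\}$, and set
$$
E_0=\frac{|z_0|}{\eta^2|z|},\qquad E_k=\frac{|\tilde w_k|}{4^k\eta|z|}\quad(1\leq k\leq N).
$$
Consider an initial time interval on which $z\neq0$ and all these ratios are at most $2$. Since gates are $1$-Lipschitz, induction on $k$ in \eqref{network} gives
\begin{equation}\label{nodes}
|x_k-x_k^*(z)+\tilde w_k|\leq|z_0|+\sum_{j<k}|\tilde w_j|.
\end{equation}
In particular, $x_k=x_k^*(z)+O(\eta|z|)$ and $|w_k'|\leq C|z|$. The same induction for the derivatives gives $|f'|\leq|z_0'|+|z'|+C|z|$. Substituting \eqref{modes}, we find
$$
|f'|\leq\frac{|z_0|}\delta+\Bigl(\frac14+\frac\delta8\Bigr)|f'|+C|z|,
\qquad\text{so}\qquad|f'|\leq\frac{2|z_0|}\delta+C|z|.
$$
Returning to \eqref{modes}, we obtain
\begin{equation}\label{rotation}
|z_0|'\leq-\frac{|z_0|}{2\delta}+C|z|,\qquad|z'-\ii z|\leq C\eta^2|z|.
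\end{equation}
Away from $0$, the function $w_k^*$ is continuously differentiable with bounded gradient, and its derivative in the direction $\ii z$ is $b_kx_k^*(z)$. Hence
$$
\tilde w_k'=b_k\bigl(x_k-x_k^*(z)\bigr)+O(\eta^2|z|).
$$
Combine this with \eqref{nodes} and \eqref{rotation}, noting that $(\log|z|)'=O(\eta^2)$ and $2\sum_{j<k}4^{j-k}\leq2/3$. The result is
$$
E_0'\leq-\frac{E_0-C\eta}{2\delta},\qquad
E_k'\leq-b_k\Bigl(E_k-\frac23-C\eta\Bigr).
$$
Take $\ell$ so large that $2/3+C\eta\leq3/4$. All the ratios start at or below $1$, so they are strictly below $1$ at positive times in the interval. Moreover, $z$ cannot reach $0$ in finite time, by \eqref{rotation}. By continuation, all of these estimates hold for every $s>0$.

\emph{Growth.} Put $\psi=2\delta+\ii$ and $Z=z-\delta f/(8\psi)$, so that $Z=z(1+O(\delta))$. By \eqref{modes},
$$
Z'=-\frac z\psi=-\frac Z\psi-\frac{\delta f}{8\psi^2}
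=(\ii-2\delta)Z+\frac\delta8f+O(\delta^2|z|).
$$
Let $\vartheta(s)$ be a continuous argument of $z(s)$. Since $f/|z|=f^\circ(\vartheta)+O(\eta)$,
$$
(\log|Z|)'=\delta\Bigl(-2+\frac18f^\circ(\vartheta)\cos\vartheta+O(\eta)\Bigr).
$$
By \eqref{rotation}, $\vartheta'=1+O(\eta^2)$. A change of variable and \eqref{gain} therefore give
$$
\int_0^Lf^\circ(\vartheta(s))\cos\vartheta(s)\,ds\geq(32-C\eta^2)L-C.
$$
It follows that
$$
\log\frac{|z(L)|}{|z(0)|}\geq\delta\bigl((2-C\eta)L-C\bigr).
$$
Fix $\ell$ with $C\eta\leq1$ as well, and then choose $L_0$ so that the right-hand side is at least $\log4$ at $L=L_0$. At time $L_0$, all inequalities in \eqref{defK} are strict, so $x(L_0)\in\operatorname{int}K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{div}]
Take the problem of Lemma~\ref{cone}. Let $n_0$ be its number of states and $W_\mu$ its transition matrices. Put $\rho=(1-\lambda\beta)/(1-\kappa_0)$. By \eqref{pR},
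$$
\rho\leq\frac1{(1-\kappa_0)R},\qquad\frac\rho{\lambda-1}\leq\frac1{(1-\kappa_0)(R-1)}.
$$
We can thus choose an absolute constant $R_0$ so that $R\geq R_0$ implies
$$
\rho\leq1,\qquad e^{-\rho L_0/(\lambda-1)}\geq3/4.
$$
Keep the same action sets, and define
$$
P_\mu=\frac{(1-\rho)I+\rho W_\mu}\lambda.
$$
These matrices are nonnegative, with row sums at most $\beta$. They therefore define a problem of modulus $\beta$.

For zero costs,
$$
D^{(0)}J=\rho(J-WJ),\qquad T^{(0)}J-J=-\frac1\lambda D^{(0)}J-\frac{\lambda-1}\lambda J.
$$
Since $W$ is positively homogeneous, substitution in \eqref{ode} shows that
$$
\Phi_s^{(0)}(J)=e^{-s/\lambda}\,x\Bigl(\frac{(\lambda-1)s}{\lambda\rho}\Bigr),
$$
where $x$ solves \eqref{model} with $x(0)=J$. For $L=\lambda\rho L_0/(\lambda-1)$, the map $\Phi_L^{(0)}$ therefore sends $K\setminus\{0\}$ into $\operatorname{int}K$ and multiplies $\nu$ there by at least $3$. The flow $\Phi^{(0)}$ is positively homogeneous and never takes a nonzero point to $0$. By compactness of $\{J\in K:\|J\|=1\}$, there is $\epsilon>0$ such that, for all $J\in K\setminus\{0\}$,
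\begin{gather}
\|\bar J-\Phi_L^{(0)}(J)\|\leq3\epsilon\|J\|\ \Longrightarrow\ \bar J\in K\text{ and }\nu(\bar J)\geq2\nu(J),\label{robust}\\
\|\Phi_s^{(0)}(J)\|\geq4\epsilon\|J\|,\qquad0\leq s\leq L.\label{away}
\end{gather}

Now fix arbitrary costs. By \eqref{flowlip}, $\|\Phi_s(J)-\Phi_s^{(0)}(J)\|\leq C_L$ for $s\leq L$. Choose $\nu_0>0$ so that $\nu(J)\geq\nu_0$ implies $\|J\|\geq\max\{1,C_L/\epsilon\}$, and let
$$
\mathcal O=\{J\in\operatorname{int}K:\nu(J)>\nu_0\}.
$$
This set is open and nonempty. Let $J_0\in\mathcal O$. By Theorem~\ref{track}, with probability at least $1-C\sum_t\gamma_t^p$, none of the events $B_k$ occurs. In that case, if $J_{t_k}\in K$ and $\nu(J_{t_k})\geq\nu_0$, then
$$
\bigl\|J_t-\Phi^{(0)}_{\min\{s_t-s_{t_k},L\}}(J_{t_k})\bigr\|
\leq C_L+\epsilon(1+\|J_{t_k}\|)\leq3\epsilon\|J_{t_k}\|
$$
throughout block $k$. By \eqref{robust} and induction, $J_{t_k}\in K$ and $\nu(J_{t_k})\geq2^k\nu_0$ for all $k$. By \eqref{away}, $\|J_t\|\geq\epsilon\|J_{t_k}\|$ throughout block $k$. Hence $\|J_t\|\to\infty$.
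\end{proof}

\appendix
\section{Auxiliary estimates for the simulation noise}

We derive the tail bound used in Section~2, and then convert it into a maximal inequality on one block.

\begin{Lemma}\label{noise}
If $1<\lambda<1/\beta$, then $\omega_t=\Delta_t-Q_{\mu_t}(TJ_t-J_t)$ satisfies \eqref{tail}, with a constant that depends only on the problem and on $\lambda$.
\end{Lemma}

\begin{proof}
Condition on $\FF_t$, write $\mu=\mu_t$, and consider the trajectory from $i$. By \eqref{modulus},
$$
P(\tau>k\mid\FF_t)=\sum_j(P_\mu^k)_{i,j}\leq\frac{\max_j\xi(j)}{\min_j\xi(j)}\,\beta^k.
$$
Taking $k=\lfloor\log_\lambda y\rfloor$ for $y\geq1$, we get $P(\lambda^\tau>y\mid\FF_t)\leq Cy^{-p}$, and this bound is trivial for $y<1$. Also,
$$
\sum_{k<\tau}\lambda^k|d_k|\leq C(1+\|J_t\|)\lambda^\tau.
$$
The right-hand side is conditionally integrable because $p>1$. We may therefore sum the identities
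$$
E[d_k\mathbf 1_{\{k<\tau\}}\mid\FF_t]=\bigl(P_\mu^k(T_\mu J_t-J_t)\bigr)(i)
$$
with weights $\lambda^k$. This gives $E[\Delta_t\mid\FF_t]=Q_\mu(TJ_t-J_t)$, a vector of norm at most $C(1+\|J_t\|)$. A union bound over the initial states completes the proof.
\end{proof}

\begin{Lemma}\label{maximal}
Let $p>1$, and let $\zeta_0,\dots,\zeta_{N-1}$ be real random variables such that $\zeta_t$ is $\FF_{t+1}$-measurable and
$$
E[\zeta_t\mid\FF_t]=0,\qquad P(|\zeta_t|>y\mid\FF_t)\leq Ay^{-p},\quad\forall y>0.
$$
Let $\gamma_t\in(0,1]$ be deterministic, with $\sum_{t<N}\gamma_t\leq L+1$. Then, for every $\eta>0$,
$$
P\Bigl(\max_{k\leq N}\Bigl|\sum_{t<k}\gamma_t\zeta_t\Bigr|>\eta\Bigr)\leq C(p,A,L,\eta)\sum_{t<N}\gamma_t^p.
$$
\end{Lemma}

\begin{proof}
Put $\Gamma=\sum_{t<N}\gamma_t^p$ and $\bar\gamma=\max_{t<N}\gamma_t$. Write $\gamma_t\zeta_t=Y_t+Z_t$, where $Y_t$ and $Z_t$ are obtained by subtracting the conditional means from $\gamma_t\zeta_t\mathbf 1_{\{\gamma_t|\zeta_t|\leq1\}}$ and $\gamma_t\zeta_t\mathbf 1_{\{\gamma_t|\zeta_t|>1\}}$, respectively. Choose $q$ and $m$ with
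$$
1<q<\min\{p,2\},\qquad m>\max\{p,2\},\qquad(q-1)m/2\geq p.
$$
Integrating the tail bound gives
$$
E|Z_t|\leq C\gamma_t^p,\qquad E|Y_t|^m\leq C\gamma_t^p,\qquad
E[Y_t^2\mid\FF_t]\leq E\bigl[|\gamma_t\zeta_t|^q\mid\FF_t\bigr]\leq C\gamma_t^q.
$$
The Burkholder--Rosenthal inequality for martingales \cite[Theorem 2.11]{HH80} gives
$$
E\max_{k\leq N}\Bigl|\sum_{t<k}Y_t\Bigr|^m
\leq C_m\Bigl(E\Bigl[\Bigl(\sum_{t<N}E[Y_t^2\mid\FF_t]\Bigr)^{m/2}\Bigr]+\sum_{t<N}E|Y_t|^m\Bigr).
$$
The first term on the right is at most $C\bigl((L+1)\bar\gamma^{q-1}\bigr)^{m/2}\leq C\bar\gamma^p\leq C\Gamma$, and the second is at most $C\Gamma$. Also $E\sum_t|Z_t|\leq C\Gamma$. Markov's inequality, applied to each of the two parts at level $\eta/2$, proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT96} D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Neuro-Dynamic Programming}, Athena Scientific, 1996.

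\bibitem{BM00} V.~S. Borkar and S.~P. Meyn, \emph{The O.D.E. method for convergence of stochastic approximation and reinforcement learning}, SIAM J. Control Optim. \textbf{38} (2000), 447--469.

\bibitem{Ch18} Y. Chen, \emph{On the convergence of optimistic policy iteration for stochastic shortest path problem}, arXiv:1808.08763, 2018.

\bibitem{Ch26} Y. Chen, \emph{Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample}, arXiv:2606.15978, 2026.

\bibitem{DMW24} B. Daley, M.~C. Machado, and M. White, \emph{Demystifying the recency heuristic in temporal-difference learning}, Reinforcement Learning Conference, 2024; arXiv:2406.12284.

\bibitem{HH80} P. Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{HBSM16} A. Harutyunyan, M.~G. Bellemare, T. Stepleton, and R. Munos, \emph{$Q(\lambda)$ with off-policy corrections}, Algorithmic Learning Theory, 2016; arXiv:1602.04951.

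\bibitem{Liu21} J. Liu, \emph{On the convergence of reinforcement learning with Monte Carlo Exploring Starts}, Automatica \textbf{129} (2021); arXiv:2007.10916.

\bibitem{OV26} O. Oliviers and G. Vinnicombe, \emph{Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates}, arXiv:2606.10580, 2026.

\bibitem{Ts02} J.~N. Tsitsiklis, \emph{On the convergence of optimistic policy iteration}, J. Mach. Learn. Res. \textbf{3} (2002), 59--72.

\end{thebibliography}

\end{document}
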